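# Normalized Ratios of Conditional Expectations Are g-Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

The g-formula writes the law of a causal system as a product of conditional densities, one for each mechanism. We prove a converse that assumes no variables, no graph and no causal order. On a standard Borel probability space, take $2n$ σ-fields and suppose that $\prod_a \mathbb E[q\mid\mathcal N_a]/\mathbb E[q\mid\mathcal I_a]$ integrates to one for every function $q$ bounded above and away from zero. Then the numerators can be matched with the denominators, in a way that may depend on the outcome, so that each $\mathcal I_a$ is the information field of an agent. Each factor becomes a mechanism that can be changed freely without losing normalization.

The resulting *consistent information structures* include Witsenhausen's solvable models with standard Borel decisions and independent private noises. On finite spaces, we determine which of them come from solvable models. We also show that the whole family of laws generated by a consistent structure determines its σ-fields, locally and up to cancellation, and determines whether it is causal. A continuous example shows that the converse fails if the conditioning events do not come from σ-fields.

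## 1 Introduction

Much of causal inference rests on one identity. The joint density of a system is a product of conditional densities, one per mechanism, and an intervention replaces some factors while leaving the others in place. This is the g-formula, or truncated factorization [13, 14]. It is usually derived from a directed acyclic graph (DAG).

Heymann, De Lara and Chancelier [9] replace the graph by the information fields of Witsenhausen's intrinsic model [17], and acyclicity by solvability. They thereby cover context-specific dependence and some cyclic systems, and they propose their framework as a common language for causal inference. Their proofs concern countable spaces, and they leave the identification of the structure to further work. Two questions follow. Are information fields forced on us, or are they one generalization of graphs among many? Can they be recovered from the laws that they generate?

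We answer both questions for factorizations built from finitely many σ-fields. We start from an arbitrary ratio of products of conditional expectations, and ask only that it always returns a probability density. No relation between the σ-fields is assumed. We show that this requirement alone produces agents, their information and their mechanisms. It does not produce a causal order, whose existence turns out to be a separate, observable property.

**Related work and contributions.** Our main result is Theorem 3.1, the converse just described. It holds on every standard Borel probability space, for functions bounded above and away from zero. Theorem 3.2 gives a complete invariant for observational equivalence of the resulting structures, and shows that causality is preserved by this equivalence. Proposition 4.1 relates these structures to Witsenhausen's models.

The closest earlier results are finite and algebraic. An undirected graphical model has a rational maximum likelihood estimator exactly when it is decomposable [7]. Huh [10] and Duarte, Marigliano and Sturmfels [4] show that every rational estimator is an alternating product of linear forms. These last results describe the estimator, but do not decompose it into mechanisms. The finite computation that ends our Lemma 5.4 is a zero-one instance of the strict linear precision studied by Clarke and Cox [2].

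Observational equivalence has been characterized for DAGs [15, 16] and for staged trees [4, 5, 8]. Our invariant extends Studený's standard imset [15] and the minimal Horn matrix [2, 4] to σ-fields.

Our notion of consistency is a measure-theoretic form of the logical consistency of Baumeler and Wolf [1]. For finite cyclic models, Ferradini, Gitton and Vilasini [6] relate factorization to unique solvability on average. In both works the mechanisms are given in advance, whereas Theorem 3.1 has to find them. The change of measure in Proposition 4.1 follows the idea of Witsenhausen's static reduction [18], and the condition on pairs there is a form of pairwise exclusivity [3].

The paper has two parts. Sect. 2 and 3 contain the definitions and the main results. Sect. 4 makes the link with Witsenhausen's models, and Sect. 5 contains the proofs of the two theorems.

## 2 Definition of product formulas and information structures

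We define product formulas in §2.1, and information structures and causality in §2.2.

Throughout, $(X,\mathcal F,\mu)$ is a standard Borel probability space and $\mathbb E$ is the expectation under $\mu$. All σ-fields are subfields of $\mathcal F$, and relations between them are understood modulo null sets. We write $\mathcal B_+$ for the set of Borel functions $q$ with $0<\inf q\le\sup q<\infty$, and $\nu(f)$ for $\int f\,d\nu$.

### 2.1 Product formulas

**Definition 2.1.** The *product formula* with numerators $\mathcal N_1,\dots,\mathcal N_n$ and denominators $\mathcal I_1,\dots,\mathcal I_n$ is the mapping
$$
\Phi(q)=\frac{\prod_{b=1}^n\mathbb E[q\mid\mathcal N_b]}{\prod_{a=1}^n\mathbb E[q\mid\mathcal I_a]},\qquad q\in\mathcal B_+ .\tag{1}
$$
It is *normalized* if $\mu(\Phi(q))=1$ for every $q\in\mathcal B_+$.

Repetitions are allowed, so arbitrary integer exponents with sum zero are covered.

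**Example 2.2 (Marginals).** Let $X=\{0,1\}^3$ with the uniform law. Conditioning on a set $S$ of coordinates gives the marginal density $q_S$. The formula $q_{12}q_{23}/(q_2q_\emptyset)$ is normalized, and is the factorization of a Markov chain. The formula $q_{12}q_{23}q_{13}/(q_1q_2q_3)$ is not normalized: its integral tends to $2$ when $q$ tends to the density of the uniform law on $\{000,111\}$.

### 2.2 Information structures and causality

**Definition 2.3.** An *information structure* is a finite family of pairs of σ-fields $\mathcal I_a\subset\mathcal C_a$, indexed by *agents* $a$. A *mechanism* of agent $a$ is a $\mathcal C_a$-measurable $k_a\in\mathcal B_+$ with $\mathbb E[k_a\mid\mathcal I_a]=1$.

The structure is *consistent* if $\mu(\prod_ak_a)=1$ for all choices of mechanisms. Its *model* $\mathcal M$ is then the set of densities $\prod_ak_a$. Its *g-formula* is
$$
q\longmapsto\prod_a\theta_a(q),\qquad \theta_a(q)=\frac{\mathbb E[q\mid\mathcal C_a]}{\mathbb E[q\mid\mathcal I_a]} .
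$$

The field $\mathcal I_a$ describes what the agent sees, and $\mathcal C_a$ adds what the agent decides. A mechanism is a conditional density of the decision given the information. Consistency says that any mechanisms may be replaced by others, and the product is still a probability density.

**Definition 2.4.** A structure with $n$ agents is *causal* if there are a measurable numbering $a_1(x),\dots,a_n(x)$ of the agents and σ-fields $\mathcal H_0\subset\dots\subset\mathcal H_n$, with $\mathcal H_0$ trivial and $\mathcal H_n=\mathcal F$, such that for all $k$ and $a$:

- the event $\{a_k=a\}$ belongs to $\mathcal H_{k-1}$;
- on this event, the traces satisfy $\mathcal I_a\subset\mathcal H_{k-1}$ and $\mathcal H_k=\mathcal H_{k-1}\vee\mathcal C_a$.

This is Witsenhausen's causality, read modulo null sets. The agents act one after the other, in an order that may depend on earlier decisions. The structure of a Bayesian network is causal, with a constant numbering.

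Finally, the *cell* of a σ-field $\mathcal G$ at $x$ is the regular conditional probability $\nu^x_{\mathcal G}$ of $\mu$ given $\mathcal G$. When $X$ is finite, it is $\mu$ conditioned on the atom of $\mathcal G$ that contains $x$.

## 3 Representation and identification

We state the converse to the g-formula in §3.1 and the identification theorem in §3.2. In §3.3 we show that σ-fields cannot be dispensed with.

### 3.1 Normalization implies mechanisms

**Theorem 3.1 (Representation).** *The product formula (1) is normalized if and only if there are σ-fields $\mathcal C_a\supset\mathcal I_a$ and a measurable family $(\sigma_x)_{x\in X}$ of permutations of $\{1,\dots,n\}$ such that:*

1. *for all $a$ and $q\in\mathcal B_+$, we have $\mathbb E[q\mid\mathcal C_a](x)=\mathbb E[q\mid\mathcal N_{\sigma_x(a)}](x)$ almost everywhere;*
2. *the information structure $(\mathcal I_a,\mathcal C_a)_a$ is consistent.*

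*In that case $\Phi$ is the g-formula of this structure, and its image is the model $\mathcal M$. The density $\Phi(q)$ is the unique maximizer of $\mu(q\log p)$ over $p\in\mathcal M$. Moreover, $\theta_a(\prod_bk_b)=k_a$ for all mechanisms $(k_b)_b$.*

Thus the denominators of a normalized formula are information fields. After an intervention on some mechanisms, the other mechanisms remain the conditional densities of the decisions given the information.

The matching must be allowed to depend on $x$. Indeed, exchanging two numerators on an event that belongs to both leaves $\Phi$ unchanged.

### 3.2 What the observed laws determine

The *signature* of an information structure at $x$ is the formal sum of cells
$$
\sum_a\Big(\delta_{\nu^x_{\mathcal C_a}}-\delta_{\nu^x_{\mathcal I_a}}\Big),
$$
in which equal cells of opposite signs cancel.

**Theorem 3.2 (Identification).** *Two consistent information structures on $(X,\mathcal F,\mu)$, with possibly different sets of agents, have the same model if and only if their signatures agree at almost every $x$. In that case, one is causal if and only if the other is.*

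No coordinates appear in this statement. It therefore applies when the two structures describe the observations by unrelated sets of variables.

**Example 3.3 (A normalized formula without causal order).** Let $X=\{0,1\}^3$ with the uniform law, and index the coordinates modulo 3. Put
$$
f_a=x_{a+1}(1-x_{a+2}),\qquad\mathcal I_a=\sigma(f_a),\qquad\mathcal C_a=\sigma(f_a,x_a).
$$
This is Witsenhausen's solvable cyclic system [17], which also underlies the main example of [9]. It is consistent by Proposition 4.1 below, so its g-formula is normalized. It is not causal, because no $\mathcal I_a$ is trivial and so no agent can act first. By Theorem 3.2, no causal structure has the same model, whatever variables it uses.

### 3.3 A continuous counterexample without σ-fields

Let $X$ be the space of unordered pairs $\{y,z\}$ of distinct points of $[0,1]$, and let $\mu$ be the law of two independent uniform points. Let $\nu_y$ be the law of $\{y,Z\}$ with $Z$ uniform, and put
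$$
\Phi(q)(\{y,z\})=\frac{\nu_y(q)\,\nu_z(q)}{\mu(q)^2}.
$$
This always integrates to one. It maximizes $\mu(q\log p)$ over the densities $p=h(y)h(z)$, where $h$ is a probability density bounded above and away from zero. Each factor is a conditional mean of $q$, but the events "$y$ belongs to the pair" overlap.

This family of densities is not the model of any consistent information structure. Otherwise its g-formula would be $\Phi$. The argument of §5.6 would then show that, at almost every $\{y,z\}$, the measure $\nu_y$ is the cell of some $\mathcal C_a$.

A cell is concentrated on the points that have this cell. Hence almost every $y$ lies in one of the finitely many sets
$$
Y_a=\{y:\ \text{the cell of }\mathcal C_a\text{ at }\{y,z\}\text{ is }\nu_y\text{ for almost every }z\}.
$$
One of these sets has positive measure. At almost every pair of points from it, $\mathcal C_a$ would have two different cells, which is absurd.

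On a finite space every event is an atom of a σ-field, so this obstruction does not arise.

## 4 Witsenhausen's models and solvability

We use the following form of Witsenhausen's model. A *W-model* has finitely many agents, standard Borel decision spaces $U_a$, and Borel observation maps $f_a$ from $U=\prod_aU_a$ to standard Borel spaces. It is *solvable* if the equations $u_a=\lambda_a(f_a(u))$ have exactly one solution for every profile $(\lambda_a)_a$ of Borel policies.

Give each agent a *reference kernel* from observations to decisions, realized with an independent private noise. The solution is a Borel function of the noises, since its graph is Borel [12, Theorem 14.12]. Let $\mu$ be its law on $X=U$, and set $\mathcal I_a=\sigma(f_a)$ and $\mathcal C_a=\sigma(f_a,u_a)$.

**Proposition 4.1.**

1. *The information structure of a solvable W-model is consistent.*
2. *Consider a consistent structure on a finite set $X$, with $\mu$ of full support. Up to a relabelling of the outcomes, $\mu$ and $\mathcal M$ are the reference law and the model of a finite solvable W-model if and only if the following holds: any two distinct points lie, for some agent $a$, in the same atom of $\mathcal I_a$ and in different atoms of $\mathcal C_a$.*

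*Proof.* • First, we prove item 1. Fix an agent $a$, and the policies and noises of the others. Let $u$ and $u'$ be the solutions for two policies of $a$. If $f_a(u)\ne f_a(u')$, a policy that plays $u_a$ at $f_a(u)$ and $u'_a$ at $f_a(u')$ has two solutions. So the observation of $a$ does not depend on its own policy.

Given the other noises, the solution is then a function of the decision of $a$, which is drawn from its kernel at this observation. Two facts follow. The mechanisms of $a$ are conditional densities with respect to its reference kernel. Multiplying the kernel of $a$ by such a density $k_a$ multiplies the law of the solution by $k_a$. Doing this for each agent in turn shows that $\prod_ak_a$ is a probability density.

• Second, we prove necessity in item 2. In a solvable W-model, any two distinct configurations have an agent with the same observation and different decisions. Otherwise one policy profile would have both as solutions. The number of such agents is determined by the signature at either point, so Theorem 3.2 transfers the condition.

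• Third, we prove sufficiency. Create an agent $s=(a,A)$ for each atom $A=A_s$ of each $\mathcal I_a$. Its decisions are the atoms of $\mathcal C_a$ contained in $A_s$. Call a configuration $u$ *compatible* with $x$ if $x\in u_s$ whenever $x\in A_s$. By hypothesis, $u$ is compatible with at most one point.

Write $A_a(x)$ and $C_a(x)$ for the atoms of $\mathcal I_a$ and $\mathcal C_a$ that contain $x$. Letting the mechanisms concentrate on the decisions $u_s$, consistency gives
$$
\sum_{x\text{ compatible with }u}\frac{\mu(x)}{\prod_a\mu(C_a(x)\mid A_a(x))}=1 .
$$
So $u$ is compatible with exactly one point $o(u)$. Since every point is compatible with some $u$, we also get $\mu(x)=\prod_a\mu(C_a(x)\mid A_a(x))$ for every $x$.

Let agent $s$ observe whether $o(u)\in A_s$. Two configurations $u\ne u'$ have an agent with the same observation and different decisions. If $o(u)\ne o(u')$, this is the hypothesis. If $o(u)=o(u')$, any $s$ with $u_s\ne u'_s$ will do. Hence every policy profile has at most one solution. Under a uniformly random profile, each $u$ is a solution with probability $1/|U|$, so the mean number of solutions is one. The W-model is therefore solvable.

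As reference kernel, let $s$ draw from $\mu(\cdot\mid A_s)$ when $o(u)\in A_s$, and play a fixed decision otherwise. Then $o$ is a bijection from the support of the reference law onto $X$. It carries this law to $\mu$, and the model of the W-model to $\mathcal M$. ∎

## 5 Formal definitions and proofs

In §5.1 we group the cells of a normalized formula into balanced classes, and in §5.2 we isolate one class. A partition lemma is proved in §5.3 and used in §5.4 to extract one mechanism. Theorems 3.1 and 3.2 are proved in §5.5 and §5.6.

We first recall some consequences of disintegration [11]. Put $[x]_{\mathcal G}=\{y:\nu^y_{\mathcal G}=\nu^x_{\mathcal G}\}$. We identify $\mathcal G$ with the countably generated σ-field $\sigma(x\mapsto\nu^x_{\mathcal G})$, whose atoms are these sets. We say that $\mathcal G$ *determines* $\mathcal H$ at $x$ if $\nu^x_{\mathcal G}([x]_{\mathcal H})=1$. The following hold outside null sets.

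- **(C1)** We have $\nu^x_{\mathcal G}([x]_{\mathcal G})=1$. A Borel set $S$ with $\nu_{\mathcal G}^x(S)=1$ for all $x\in S$ belongs to $\mathcal G$.
- **(C2)** The conditional law of $\nu^x_{\mathcal H}$ given $\mathcal G$ is $\nu^y_{\mathcal G}(\cdot\mid[y]_{\mathcal H})$, at $\nu^x_{\mathcal H}$-almost every $y$ such that $\nu^y_{\mathcal G}([y]_{\mathcal H})>0$. Indeed, both are the cell of $\mathcal G\vee\mathcal H$.
- **(C3)** The set where $\mathcal G$ determines $\mathcal H$ is the largest set in $\mathcal G$ on which the trace of $\mathcal H$ is contained in that of $\mathcal G$. In particular, the relation is transitive. Two σ-fields determine each other at $x$ exactly when they have the same cell at $x$.

Given finitely many σ-fields, every conull set contains a conull Borel set that carries all the cells of its own points. To obtain it, repeatedly remove the points having a cell that charges the removed set. Restricting to such a set, we may assume that countably many almost sure properties hold everywhere.

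We work with *partial formulas*. Such a formula has finitely many indices $j$, each with a σ-field $\mathcal G_j$, a sign $c_j=\pm1$ and a domain $D_j\in\mathcal G_j$. We write $\nu_j^x$ and $[x]_j$ for the cells and atoms of $\mathcal G_j$. The indices in $J(x)=\{j:x\in D_j\}$, and their cells, are *active* at $x$. We require $\sum_{j\in J(x)}c_j=0$ and set
$$
\Phi(q)(x)=\prod_{j\in J(x)}\nu_j^x(q)^{c_j}.
$$
Formula (1) is the case where every domain is $X$. This expression is defined at every $x$, so it makes sense to modify $q$ on a $\mu$-null set. We shall do so in §5.4.

In §5.1, §5.2 and §5.4, $\Phi$ is a normalized partial formula. For a probability $\nu$ on $X$, put
$$
\rho_\nu(q)=\frac{\nu(\Phi(q))}{\nu(q)} .
$$
This function is continuous in the supremum norm and real analytic on segments of $\mathcal B_+$. We write $\nu\sim\nu'$ if $\rho_\nu=\rho_{\nu'}$ on $\mathcal B_+$, and call the equivalence classes simply *classes*.

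Let $\mathcal Q$ be the countable set of positive rational simple functions over a countable algebra that generates $\mathcal F$. By dominated convergence, it suffices to test $\nu\sim\nu'$ on $\mathcal Q$. The relation is therefore Borel.

### 5.1 Normalization implies balance

**Lemma 5.1.** *Let $q\in\mathcal B_+$. For almost every $x$ and every real $r$, the signs $c_j$ of the indices $j\in J(x)$ with $\rho_{\nu_j^x}(q)=r$ sum to zero.*

*Proof.* Differentiate $\mu(\Phi(q))=1$ in a bounded direction $f$. As conditional expectations are self-adjoint, we get
$$
\int f(x)\sum_{j\in J(x)}c_j\,\rho_{\nu_j^x}(q)\,\mu(dx)=0 .
$$
Hence the sum vanishes almost everywhere, for each $q$.

Solve $\dot q_t=\Phi(q_t)$ with $q_0=q$ in $L^\infty(\mu)$, for small $t$. The derivative of $\log\Phi(q_t)$ is precisely the above sum at $q_t$, so $\Phi(q_t)$ is constant. Thus $q_t=q+t\Phi(q)$, and the equality $\Phi(q_t)=\Phi(q)$ reads
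$$
\prod_{j\in J(x)}\big(1+t\rho_{\nu_j^x}(q)\big)^{c_j}=1 .
$$
For almost every $x$ this holds for all small rational $t$, hence as an identity of rational functions of $t$. Comparing zeros and poles gives the result. ∎

**Lemma 5.2.** *There is $q^*\in\mathcal B_+$ such that, for almost every $x$, two cells $\nu,\nu'$ active at $x$ are equivalent if and only if $\rho_\nu(q^*)=\rho_{\nu'}(q^*)$.*

*Proof.* Let $Z(q)$ be the set of triples $(x,j,l)$, with $j,l\in J(x)$, whose two cells are inequivalent but have the same value of $\rho$ at $q$. Let $m$ be the product of $\mu$ and the counting measure. Since $\mathcal B_+$ is open in a Banach space, Baire's theorem reduces the claim to showing that $\{q:m(Z(q))<\eta\}$ is open and dense for each $\eta>0$.

If $q_k\to q$ uniformly, then $\limsup_k Z(q_k)\subset Z(q)$. This gives openness.

Let $q'\in\mathcal Q$. By analyticity, a triple outside $Z(q)\cap Z(q')$ belongs to $Z((1-s)q+sq')$ for only finitely many $s\in[0,1]$. By Fubini's theorem, there are arbitrarily small $s$ with $Z((1-s)q+sq')\subset Z(q)\cap Z(q')$ up to a null set. Repeat this with successive elements of $\mathcal Q$. As $\bigcap_{q'\in\mathcal Q}Z(q')=\emptyset$, density follows. ∎

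We fix such a $q^*$, and assume that Lemma 5.2, and Lemma 5.1 for $q^*$, hold at every point. In particular, *at each point the signs of the active cells of any class sum to zero.*

### 5.2 Isolating one class

For a class $\gamma$, we let its cells vary and freeze the others at $q^*$:
$$
\Psi_\gamma(q)(x)=\Phi(q^*)(x)\prod_{j\in J(x),\ \nu_j^x\in\gamma}\left(\frac{\nu_j^x(q)}{\nu_j^x(q^*)}\right)^{c_j}.
$$

**Lemma 5.3.**

1. *For each $q\in\mathcal B_+$, the ratio $\nu(\Psi_\gamma(q))/\nu(q)$ is the same for all active cells $\nu\in\gamma$.*
2. *Let $c_i=-1$. For almost every $x\in D_i$, there is $j\in J(x)$ with $c_j=1$ such that $\nu_j^x\sim\nu_i^x$ and $\mathcal G_j$ determines $\mathcal G_i$ at $x$.*

*Proof.* • First, we prove item 1. Let $\nu,\nu'\in\gamma$ be active cells. Put $P=\Phi(q^*)$ and $r=\rho_\nu(q^*)$. For $b\in(0,1)$ and a Borel function $v$ of small supremum norm, let
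$$
z=bq^*+(1-b)P/r+v\in\mathcal B_+ .
$$
Then $\nu(z)=\nu(q^*+v)$, and likewise for $\nu'$.

Put $\beta_j(y)=\rho_{\nu_j^y}(q^*)/r$ and $\alpha_j(y)=\nu_j^y(v)/\nu_j^y(q^*)$. We have $\nu_j^y(z)=\nu_j^y(q^*)\,(\beta_j+b(1-\beta_j)+\alpha_j)$. By Lemma 5.1, $\prod_{j\in J(y)}(\beta_j+b(1-\beta_j))^{c_j}=1$. Hence $\Phi(z)=R_b$, where
$$
R_b(y)=P(y)\prod_{j\in J(y)}\left(1+\frac{\alpha_j(y)}{\beta_j(y)+b(1-\beta_j(y))}\right)^{c_j}.
$$
Since $\nu\sim\nu'$, we obtain
$$
\frac{\nu(R_b)}{\nu(q^*+v)}=\frac{\nu'(R_b)}{\nu'(q^*+v)} .\tag{2}
$$

The $\beta_j$ are bounded above and away from zero. So on some complex strip $|\operatorname{Re}b|<\delta$, the real part of $\beta_j+b(1-\beta_j)$ is bounded away from zero. For small $v$, the function $R_b$ is holomorphic in $b$ and uniformly bounded on this strip. Hence (2) holds on the whole strip.

Let $b$ tend to infinity along the imaginary axis. The factors with $\beta_j\neq1$ tend to $1$, and those with $\beta_j=1$ equal $(1+\alpha_j)^{c_j}$. At $(\nu+\nu')$-almost every $y$, a cell of $\gamma$ is active. So, by Lemma 5.2, $\beta_j(y)=1$ exactly when $\nu_j^y\in\gamma$. Thus $R_b\to\Psi_\gamma(q^*+v)$ boundedly, almost everywhere for $\nu+\nu'$. This proves item 1 near $q^*$. Analyticity on segments extends it to $\mathcal B_+$.

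• Second, we prove item 2. Let $G(q)=\int\sum_\gamma\Psi_\gamma(q)(x)\,\mu(dx)$, where the sum runs over the classes having an active cell at $x$. Write $\gamma_j(x)$ for the class of $\nu_j^x$. The derivative of $G$ in a direction $f$ is
$$
\int f(x)\sum_{j\in J(x)}c_j\,\frac{\nu_j^x(\Psi_{\gamma_j(x)}(q))}{\nu_j^x(q)}\,\mu(dx).
$$
By item 1, the ratio depends only on the class, and the signs in each class sum to zero. So $G$ is constant.

Let $S\in\mathcal G_i$, and let $q_\varepsilon$ equal $\varepsilon$ on $S$ and $1$ elsewhere. As $\varepsilon\to0$, the value $\Psi_\gamma(q_\varepsilon)(x)$ is asymptotic to a positive multiple of $\varepsilon^{e}$. Here $e$ is the sum of the signs of the active cells in $\gamma$ that give mass one to $S$. As $G$ is constant, Fatou's lemma gives $e\ge0$ almost everywhere, for every class.

Apply this to all $S$ in a countable algebra generating $\mathcal G_i$, and let $S$ decrease to $[x]_i$. The signs of the active cells that are equivalent to $\nu_i^x$ and concentrated on $[x]_i$ then have a nonnegative sum. This sum includes $c_i=-1$, so it includes a positive sign. ∎

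### 5.3 Key technical lemma on partitions

**Lemma 5.4.** *Let $(N,\nu)$ be a probability space. For $j$ in a finite set $\mathcal J$, let $\mathcal G_j$ be a σ-field on $N$ and $E_j\in\mathcal G_j$ a set of positive measure. Suppose that the $E_j$ cover $N$ almost everywhere. Let $L_j$ be the space of bounded $\mathcal G_j$-measurable functions that vanish outside $E_j$, and put*
$$
\tau_j(f)=1_{E_j}\,\mathbb E_\nu[f\mid\mathcal G_j],\qquad T_f=\prod_{j}(1+\tau_j(f)).
$$
*Suppose that a sequence of probabilities $\pi_m\ll\nu$ satisfies*
$$
\pi_m(g)=\nu(g),\qquad \pi_m(gT_f)-\pi_m(T_f)\,\nu(g(1+f))\longrightarrow0\tag{3}
$$
*for all $j$, all $g\in L_j$, and all $f$ with $\nu(f)=0$ and $\|f\|_\infty<1$. Then some of the sets $E_j$ form a partition of $N$, up to null sets.*

*Proof.* Let $\pi$ be the limit of the $\pi_m$ along a nonprincipal ultrafilter, viewed as a positive linear functional. Each $\pi_m$ agrees with $\nu$ on every $L_j$. So Hölder's inequality bounds $\pi$ on products of $\mathcal G_j$-measurable functions supported in the $E_j$, in terms of their norms under $\nu$.

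From (3) we get $\pi(gT_f)=\pi(T_f)\nu(g(1+f))$. Both sides are polynomial in $f$, so this holds for every bounded centered $f$. The proof is in four steps.

• First, we show that $k=\sum_j1_{E_j}$ is constant. Put $Z(s)=\pi(T_{sf})$ and $\tau_j=\tau_j(f)$. For small $s$, take $g=\tau_j/(1+s\tau_j)$ and sum over $j$. This gives
$$
Z'(s)=Z(s)\sum_j\nu(\tau_j)=Z(s)\,\nu(kf).
$$
Since $Z$ is a polynomial with $Z(0)=1$, we get $\nu(kf)=0$ and $Z\equiv1$. So $k$ is a constant, at least $1$. Moreover,
$$
\pi\Big(g\prod_l(1+\tau_l)\Big)=\nu\big(g(1+\tau_j)\big),\qquad g\in L_j,\tag{4}
$$
for every tuple $(\tau_l)_l$ in the space $\mathcal R=\{(\tau_l(f))_l: f\text{ bounded and centered}\}$.

• Second, we show that
$$
\pi(gh)=0\quad\text{for all centered }g\in L_j\text{ and all }h\in L_l,\ l\ne j.\tag{5}
$$
Let $H=\bigoplus_jL^2(E_j,\mathcal G_j,\nu)$, and define $V:H\to L^2(\nu)$ by $V(h)=\sum_jh_j$. Its adjoint is $V^*f=(\tau_j(f))_j$. Since $k$ is constant, $H$ is the orthogonal sum of $\ker V$, the line spanned by $V^*1$, and the closure $\overline{\mathcal R}$.

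Define a bounded symmetric operator $K$ on $H$ by $\langle h,Kh'\rangle=\pi(Vh\cdot Vh')$. It vanishes on $\ker V$, because $\pi_m\ll\nu$. The linear term of (4) shows that it is the identity on $\overline{\mathcal R}$.

View a centered $g\in L_j$ as an element of $H$ with a single nonzero coordinate. It is orthogonal to $V^*1$, and $\langle g,Kg\rangle=\pi(g^2)=\|g\|^2$. So its component in $\ker V$ is zero, and $Kg=g$. This is (5). By continuity, (5) extends to integrable $h$.

• Third, we reduce to a finite problem. For a bounded centered $f$, let $\bar\tau_j=1_{E_j}\,\nu(f\mid E_j)$. We claim that $\bar\tau$ lies in the closure of $\mathcal R$ in $\bigoplus_jL^p(E_j,\mathcal G_j,\nu)$, where $p=|\mathcal J|+1$.

Let $h$ be an element of the dual space that annihilates $\mathcal R$. Then $\sum_lh_l$ is constant. For centered $g\in L_j$, (5) gives $0=\pi(g\sum_lh_l)=\nu(gh_j)$. So each $h_j$ is constant on $E_j$, and $\langle\bar\tau,h\rangle=\langle V^*f,h\rangle=0$. The claim follows from the Hahn–Banach theorem. By Hölder's inequality, (4) therefore holds for $\bar\tau$.

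Call $\{j:y\in E_j\}$ the *pattern* of $y$. Let $\mathcal P$ be the set of patterns of positive measure; each has $k$ elements. For a probability $r$ on $\mathcal P$, put $r(j)=\sum_{I\ni j}r_I$. Choose $f$ as the function of the pattern for which the pattern has law $r$ under $(1+f)\nu$. Then $1+\bar\tau_j=r(j)/\nu(E_j)$ on $E_j$, and (4) with $g=1_{E_j}$ becomes
$$
\sum_{I\in\mathcal P,\ I\ni j}b_I\prod_{l\in I}r(l)=r(j),
$$
with constants $b_I$ that do not depend on $r$. Taking $r=\delta_I$ shows that $b_I=1$. Summing over $j$ shows that $\sum_{I}\prod_{l\in I}r(l)=1$. Thus
$$
\sum_{I\ni j}\prod_{l\in I}r(l)=r(j),\qquad\sum_{I\not\ni j}\prod_{l\in I}r(l)=1-r(j).\tag{6}
$$

• Fourth, we find the partition. Fix $I_0\in\mathcal P$, put $r=(1-\eta)\delta_{I_0}+\eta r'$, and compare the terms of order $\eta$ in (6).

For $l\notin I_0$, the first identity shows that exactly one pattern $I$ satisfies $I\setminus I_0=\{l\}$. This pattern omits exactly one element of $I_0$, which we call $w(l)$. For $j\in I_0$, the second identity then gives
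$$
\sum_{l\notin I_0,\ w(l)=j}r'(l)=1-r'(j).
$$
Taking $r'=\delta_I$, we see that every pattern contains exactly one element of $\{j\}\cup w^{-1}(j)$. The corresponding sets $E_l$ partition $N$. ∎

### 5.4 Extracting one mechanism

**Proposition 5.5.** *Suppose that some domain has positive measure. Then there are an index $i$ with $c_i=-1$, a set $A\in\mathcal G_i$ of positive measure contained in $D_i$, and a partition of $A$ into sets $A_j\in\mathcal G_j$, with $c_j=1$ and $A_j\subset D_j$, such that almost everywhere on $A_j$:*

- *$\mathcal G_j$ determines $\mathcal G_i$;*
- *$\nu_j^x\sim\nu_i^x$.*

*Proof.* • First, we choose $i$. The *depth* of $j$ at $x$ is the number of indices $l$, active or not, such that $\mathcal G_j$ determines $\mathcal G_l$ at $x$. It is $\mathcal G_j$-measurable by (C3). Consider the largest depth attained with positive probability by an active negative index. Choose a negative index $i$ that attains it on a set $A_0\in\mathcal G_i$ of positive measure, with $A_0\subset D_i$.

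By (C3) and maximality, almost everywhere on $A_0$, an active negative index whose field determines $\mathcal G_i$ has the same cell as $i$.

Fix $x\in A_0$ outside a null set. Put $N=[x]_i$ and $\nu=\nu_i^x$, let $\gamma$ be the class of $\nu$, and write $\Psi=\Psi_\gamma$. At $y\in N$, consider the active indices $j$ with $\nu_j^y\in\gamma$. Call such an index *inner* if $\nu_j^y(N)=1$, and *outer* otherwise. For $c_j=1$, let $E_j$ be the set of $y\in N$ at which $j$ is inner.

The sets $E_j$ cover $N$ almost everywhere for $\nu$, by Lemma 5.3. Inner negative indices have cell $\nu$. By (C2), we have $\mathbb E_\nu[f\mid\mathcal G_j](y)=\nu_j^y(f)$ on $E_j$.

• Second, we verify (3) for those $E_j$ that have positive $\nu$-measure. Let $\nu(f)=0$ and $\sup|f|<1$. Let $q_\varepsilon$ equal $\varepsilon(1+f)$ on $N$ and $1$ elsewhere. Define a probability on $N$ by
$$
\pi_\varepsilon^f=\frac{\Psi(q_\varepsilon)\,\nu}{\nu(\Psi(q_\varepsilon))}.
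$$
Since $\nu(q_\varepsilon)=\varepsilon$, Lemma 5.3 gives, for every active cell $\nu_j^y\in\gamma$,
$$
\frac{\nu_j^y(\Psi(q_\varepsilon))}{\nu(\Psi(q_\varepsilon))}=\frac{\nu_j^y(q_\varepsilon)}{\varepsilon}.\tag{7}
$$
For inner indices, the right-hand side is $\nu_j^y(1+f)$. Hence
$$
\pi_\varepsilon^f(g)=\nu(g(1+f)),\qquad g\in L_j.\tag{8}
$$

We now control the outer indices. Fix $M>0$. Let $B_j$ be the set of $y\in N$ at which $j$ is outer and $\nu_j^y(X\setminus N)\le M\varepsilon$. It is the trace on $N$ of a set in $\mathcal G_j$, and $\nu(B_j)\to0$ as $\varepsilon\to0$. If $M\varepsilon\le1/2$, then $\nu_j^y(N)\ge1/2$ on $B_j$. So (C2) and (7) give
$$
\pi_\varepsilon^f(B_j)\le2\int_{B_j}\frac{\nu_j^y(q_\varepsilon)}{\varepsilon}\,\nu(dy)\le2(M+2)\,\nu(B_j)\longrightarrow0 .
$$
The same bound holds with $f$ replaced by $0$.

Outside $\bigcup_jB_j$, compare the factors of $\Psi(q_\varepsilon)$ for $f$ with those for $0$:

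- the inner positive factors together are multiplied by $T_f$;
- the inner negative factors do not change;
- each outer factor is multiplied by $1+O(1/M)$, uniformly in $y$ and $\varepsilon$.

The function $T_f$ is bounded above and away from zero. Letting first $\varepsilon\to0$ and then $M\to\infty$, we obtain
$$
\Big\|\pi_\varepsilon^f-\frac{T_f\,\pi_\varepsilon^0}{\pi_\varepsilon^0(T_f)}\Big\|_{\mathrm{TV}}\longrightarrow0\qquad(\varepsilon\to0).
$$
Together with (8), this is (3) for $\pi_m=\pi^0_{1/m}$. By Lemma 5.4, some of the $E_j$ partition $N$, up to $\nu$-null sets.

• Third, we make the choice measurable. For $c_j=1$, let $F_j$ be the set of $y\in D_j\cap A_0$ at which $\mathcal G_j$ determines $\mathcal G_i$ and $\nu_j^y\sim\nu_i^y$. It is Borel, and its trace on $N$ is $E_j$.

There are finitely many sets $\mathcal J'$ of positive indices. For each, the condition that $\sum_{j\in\mathcal J'}1_{F_j}=1$ almost everywhere for $\nu_i^x$ defines a set of points $x$ that belongs to $\mathcal G_i$. By the second step, one of these sets, say $A\subset A_0$, has positive measure. Put $A_j=A\cap F_j$ for $j\in\mathcal J'$.

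If $y\in A_j$, then $\nu_j^y$ is concentrated on $[y]_i\cap[y]_j$, hence on $A_j$. So $A_j\in\mathcal G_j$ by (C1). ∎

### 5.5 Proof of Theorem 3.1

If items 1 and 2 hold, then $\Phi(q)=\prod_a\theta_a(q)$. Each $\theta_a(q)$ is a mechanism, so $\Phi$ is normalized. We now assume that $\Phi$ is normalized and proceed in three steps.

• First, we remove one mechanism. Consider a normalized partial formula $\Phi$, and the sets given by Proposition 5.5. Replace $D_i$ by $D_i\setminus A$, and each $D_j$ by $D_j\setminus A_j$. The new partial formula $\Phi'$ equals $\Phi$ outside $A$, and equals $\Phi(q)\,\nu_i^x(q)/\nu_j^x(q)$ on $A_j$.

On $A_j$, the function $\nu_i^x(q)$ is $\mathcal G_j$-measurable. Therefore
$$
\int_A\Phi'(q)\,d\mu=\sum_j\int_{A_j}\rho_{\nu_j^x}(q)\,\nu_i^x(q)\,d\mu=\int_A\rho_{\nu_i^x}(q)\,\nu_i^x(q)\,d\mu=\int_A\Phi(q)\,d\mu .
$$
So $\Phi'$ is normalized, and $\sum_j\mu(D_j)$ has strictly decreased.

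• Second, we exhaust the domains. Start from (1) and iterate the removal transfinitely, intersecting the domains at limit stages. Normalization is preserved at countable limit stages by bounded convergence. A strictly decreasing transfinite sequence of real numbers is countable. So the process stops at a countable stage, and all domains are then null by Proposition 5.5.

Let $X_{ab}$ be the union of the countably many pieces $A_j$ on which the denominator $\mathcal I_a$ was removed together with the numerator $\mathcal N_b$. Then $X_{ab}\in\mathcal N_b$, and $\mathcal N_b$ determines $\mathcal I_a$ on $X_{ab}$. For fixed $a$, and also for fixed $b$, the sets $X_{ab}$ partition $X$ up to null sets. Define $\sigma_x(a)=b$ on $X_{ab}$, and
$$
\mathcal C_a=\{F\in\mathcal F:\ F\cap X_{ab}\in\mathcal N_b\text{ for all }b\}.
$$
This σ-field contains $\mathcal I_a$ by (C3). It contains each $X_{ab}$, and has the same trace there as $\mathcal N_b$. This gives item 1, and $\Phi=\prod_a\theta_a$.

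• Third, we prove consistency and the last assertions. For $q\in\mathcal B_+$ and a mechanism $k_a$, the inequality $\log t\le t-1$ gives
$$
\mu\Big(q\log\frac{k_a}{\theta_a(q)}\Big)\le\mu\big(k_a\,\mathbb E[q\mid\mathcal I_a]\big)-\mu(q)=0,\tag{9}
$$
with equality only if $k_a=\theta_a(q)$. Apply this with $q=p=\prod_ak_a$ and sum over $a$:
$$
0\le\mu\Big(p\log\frac{\Phi(p)}{p}\Big)\le\mu(\Phi(p))-\mu(p)=1-\mu(p).\tag{10}
$$
Thus every product of mechanisms has integral at most one.

The functions $1+s_a(k_a-1)$ are mechanisms for small $|s_a|$. Hence the polynomial
$$
s\longmapsto\mu\Big(\prod_a\big(1+s_a(k_a-1)\big)\Big)
$$
has a local maximum at $0$. It is affine in each variable, so its value at $0$ is the average of its values at the vertices of any centered cube. It is therefore constant. Taking all $s_a=1$ gives $\mu(p)=1$, which is item 2.

Equality now holds in (10), hence in (9) for each $a$, so $\theta_a(p)=k_a$. Thus $\Phi$ fixes $\mathcal M$ and has image $\mathcal M$. Summing (9) over $a$, for a general $q$, shows that $\Phi(q)$ is the unique maximizer of $\mu(q\log p)$ over $\mathcal M$. ∎

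### 5.6 Proof of Theorem 3.2

The third step of §5.5 applies to the g-formula of any consistent structure. So the model determines the g-formula, as its likelihood maximizer, and the g-formula determines the model, as its image.

• First, we compare signatures. Equal signatures give equal g-formulas. Conversely, suppose that the g-formulas agree. Write the difference of the signatures at $x$ as $\sum_\nu e(\nu)\delta_\nu$, over finitely many distinct probabilities $\nu$. For almost every $x$, we have $\prod_\nu\nu(q)^{e(\nu)}=1$ for all $q\in\mathcal Q$.

Choose $f\in\mathcal Q$ whose integrals $\nu(f)$ are pairwise distinct. Taking $q=1+sf$ with $s>0$ rational gives $\prod_\nu(1+s\nu(f))^{e(\nu)}=1$. Hence every $e(\nu)$ is zero.

• Second, we express causality through the signature. Let $\mathcal H$ be a σ-field. Call agent $a$ *ready* for $\mathcal H$ at $x$ if, at $x$, the field $\mathcal H$ determines $\mathcal I_a$ but not $\mathcal C_a$. Since $\mathcal I_a\subset\mathcal C_a$, the number of ready agents is
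$$
d_{\mathcal H}(x)=\#\{a:\mathcal H\text{ determines }\mathcal I_a\text{ at }x\}-\#\{a:\mathcal H\text{ determines }\mathcal C_a\text{ at }x\}.
$$
By (C3), almost everywhere, two σ-fields with the same cell at $x$ are either both determined by $\mathcal H$ at $x$ or neither is. So structures with equal signatures have the same functions $d_{\mathcal H}$.

It remains to show that a structure is causal if and only if, for every $\mathcal H$,
$$
d_{\mathcal H}(x)\ge1\quad\text{at almost every }x\text{ where }\mathcal H\text{ does not determine }\mathcal F.\tag{11}
$$

Suppose that the structure is causal. At such an $x$, let $k\ge1$ be the first index for which $\mathcal H$ does not determine $\mathcal H_k$, and let $a=a_k(x)$. Then $\mathcal H$ determines $\mathcal H_{k-1}$, hence $\mathcal I_a$. It does not determine $\mathcal C_a$, since it would otherwise determine $\mathcal H_k$. So $a$ is ready.

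Conversely, assume (11), and construct $a_k$ and $\mathcal H_k$ by induction from the trivial field $\mathcal H_0$. Where $\mathcal H_{k-1}$ does not determine $\mathcal F$, let $a_k$ be the smallest agent ready for $\mathcal H_{k-1}$. It has not been listed before, because $\mathcal H_{k-1}$ determines the fields $\mathcal C_a$ of the agents already listed. Elsewhere, let $a_k$ be the smallest agent not yet listed.

These choices are $\mathcal H_{k-1}$-measurable by (C3). Let $\mathcal H_k$ coincide with $\mathcal H_{k-1}\vee\mathcal C_a$ on each event $\{a_k=a\}$. After $n$ steps no agent is ready for $\mathcal H_n$, so $\mathcal H_n=\mathcal F$ by (11). The structure is causal. ∎

## 6 Discussion

Among ratios of finitely many conditional expectations, normalization alone forces a description by agents, information fields and freely replaceable mechanisms. In this sense the information fields advocated in [9] are the natural primitive for factorization, for continuous as well as discrete variables. A causal order is not forced, and its existence can be read from the family of observed laws.

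The results have three limits.

- Densities are bounded above and away from zero relative to one reference law, and the whole outcome is observed. Singular interventions and hidden variables are not treated.
- Theorem 3.2 identifies the signature from the whole model, not from a single law. It does not identify the matching between numerators and denominators. For instance, a Markov chain can be read in either direction.
- Consistency is weaker than solvability. Even in the finite case, some consistent processes are not mixtures of solvable ones [1]. Proposition 4.1 locates the boundary on finite spaces only.

Further work includes finding this boundary on continuous spaces, and treating countably many σ-fields. The example of §3.3 also suggests looking for a wider theorem, in which several indistinguishable agents share one mechanism.
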